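# How Knowledgeable Must an Expert Be? A Sharp Threshold for Online Reinforcement Learning with Noisy Expert Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning guided by an expert whose action values are the optimal ones plus persistent Gaussian noise of variance $1/\lambda^2$. We assume that the optimal value function lies in a finite class $\mathcal Q$ and that every suboptimal action loses at least $\Delta$. The dynamics and the number of states are arbitrary. With $A$ actions, we show that the value of such an expert is governed by $\kappa=\lambda^2\Delta^2/(2\log A)$. If $\kappa<1$, learning can take exponentially many episodes in the horizon. If $\kappa>1$, the minimax regret over $K$ episodes at confidence $1-\delta$ scales as $\sqrt K\,\delta^{-1/(2(\kappa-1))}$. The upper and lower bounds match up to factors polynomial in the horizon and in logarithms, and an arbitrarily small change in the exponent of $\delta$. We also show that exact informed posterior sampling reaches the same threshold when the optimal action is unique along optimal trajectories. Its bound depends on the entropy of the optimal policy and not on the number of states.

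## 1 Introduction

An imperfect expert should make exploration easier. Hao et al. (2023a,b) and Tang et al. (2023) ask by how much, and how the answer depends on the expert's competence. Their expert holds a noisy copy $\tilde q$ of the optimal action values, with a precision $\lambda$ called its *knowledgeability*. Tang et al. bound the regret of informed posterior sampling (iPSRL) in tabular MDPs, but only for an expert whose copy is exact.

Finite knowledgeability is a different problem, because the expert's errors are persistent. An expert that misranks the actions at a state does so on every visit, so more data from the expert does not help. For fixed $\lambda$ this can happen at a constant fraction of states, and the expert then completes a long task with exponentially small probability. A learner with no expert can also need exponential time. The question is when the two together can learn efficiently.

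We show that the answer is decided by
$$\kappa:=\frac{\lambda^2\Delta^2}{2\log A}.$$
The quantity $\lambda^2\Delta^2/2$ is the information that one noisy value carries about whether a trajectory is still optimal. The quantity $\log A$ is the rate at which trajectories branch. Polynomial learning is possible exactly when the first exceeds the second. With two actions, the threshold corresponds to an expert that misranks a pair of actions with gap $\Delta$ about 20% of the time.

**Related Work.** Without an expert, a realizable value class does not suffice for online RL (Krishnamurthy et al., 2016), even with a constant gap (Wang et al., 2021). The guarantees for demonstrations in Hao et al. (2023b), Tang et al. (2023) and Tiapkin et al. (2024) need tabular or linear structure. So do the minimax bounds for posterior sampling of Goo and Hong (2026). Imperfect value functions have been used to shorten the planning horizon (Sun et al., 2018; Cheng et al., 2021) and as advice for tabular Q-learning (Golowich and Moitra, 2022). We know of no earlier polynomial guarantee for arbitrary dynamics when the expert's errors are as large as the gap.

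The closest ideas come from search on a known deterministic tree. Arias-Castro et al. (2008) found the threshold for detecting a path planted in Gaussian noise on a tree. Sequential decoding (Fano, 1963) has a Pareto-distributed search cost (Savage, 1966; Jacobs and Berlekamp, 1967), and our exponent $\kappa-1$ is the analogue of its Pareto exponent. Our test statistic is a Fano metric, and our lower bound is built on a planted path. What is new is that these tree quantities are the minimax answer over MDPs with unknown stochastic transitions, merging paths and tied actions, without a simulator.

**Main contributions.**
(i) For every $\kappa>1$, we give an algorithm with $\sqrt K$ regret and no dependence on the number of states (Theorem 3.1).
(ii) We prove a lower bound with matching exponents in $K$ and $\delta$, and an exponential lower bound for $\kappa<1$ (Theorem 3.2).
(iii) We show that the expert's trajectories cannot replace its values, for any finite $\lambda$ (Proposition 3.4).
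(iv) We prove a prior-dependent regret bound for iPSRL that holds down to the threshold (Theorem 4.2).

## 2 Preliminaries

**Notations.** We write $y=(s,a)$ for a state-action pair and $Pg(y)=\sum_{s'}P(s'|y)g(s')$. For a function $f$ on pairs, $v_f(s)=\max_a f(s,a)$, and $\pi_f$ is its greedy policy under a fixed tie-breaking rule. Constants $C$, and those hidden in $O(\cdot)$, depend only on $A,\Delta,\lambda$ and the auxiliary exponents $\kappa',\kappa''$ below.

**Problem formulation.** We consider an episodic MDP with horizon $H$, a finite state space divided into $H$ layers, and $A\ge2$ actions. The reward function $r\ge0$ is known, and the total reward along any trajectory is at most $1$. The initial distribution and the kernel $P$ are unknown. The optimal values satisfy $q=r+Pv$ and $v=v_q$. All value functions are zero after layer $H$. The regret over $K$ episodes is
$$\mathfrak R_K:=\sum_{k=1}^K\sum_{h=1}^H\big[v(s_h^k)-q(s_h^k,a_h^k)\big].$$
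Its expectation is the usual expected loss of reward.

**Assumption 2.1.** The learner knows a finite class $\mathcal Q$ of $[0,1]$-valued functions that contains $q$.

**Assumption 2.2.** For a known $\Delta\in(0,1]$, every gap $v(s)-q(s,a)$ is either $0$ or at least $\Delta$.

**Assumption 2.3.** The learner is given $\lambda$ and the expert's table $\tilde q=q+\xi$. The entries of $\xi$ are independent $\mathcal N(0,\lambda^{-2})$ variables, drawn once.

**Remark 2.4.** The noise model is that of Tang et al. (2023), but their learner sees only the expert's trajectories. Proposition 3.4 explains why we reveal the values, as a pretrained critic would. Assumption 2.2 allows ties. This matters under sparse rewards, where all actions are equally bad once the goal is out of reach.

## 3 The minimax regret with a noisy expert

### 3.1 The probe-and-vote algorithm

Suppose $\kappa>1$ and fix $\kappa'\in(1,\kappa)$. Choose $\zeta\in(0,\Delta/2)$ and $\tau>0$ such that $\Delta_0:=\Delta-\zeta$ and $\sigma^2:=(1+\tau^2)/\lambda^2$ satisfy
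$$\Delta_0^2=2\kappa'\sigma^2\log A .$$
Let $d:=\frac{\Delta_0}{2}(1-1/\kappa')$. The other parameters $m,\epsilon,b,n_0,n_1,\gamma$ are listed in Appendix A.

**Splitting the noise.** Draw independent $z(y)\sim\mathcal N(0,\lambda^{-2})$, and set $q^{(1)}=\tilde q+\tau z$ and $q^{(2)}=\tilde q-z/\tau$. The two tables are independent, and the noise in $q^{(1)}$ has variance $\sigma^2$. This is the Gaussian splitting used in selective inference (Rasines and Young, 2023). Let $\hat q$ minimize $\|f-q^{(2)}\|_2$ over $f\in\mathcal Q$, and define
$$\mathrm{Dev}(f):=\{s:\max_a|f(s,a)-\hat q(s,a)|\ge\Delta/4\}.$$

**Admissible hypotheses.** As in R-max (Brafman and Tennenholtz, 2002), a pair is *known* once it has been played $n_0$ times. We write $\hat P(\cdot|y)$ for the empirical law of those $n_0$ transitions.

The *run* of $f$ from $s\in\mathrm{Dev}(f)$ is the sequence of pairs obtained by following $\pi_f$ from $s$. It ends just after the first unknown pair, just before the first state outside $\mathrm{Dev}(f)$, or with the episode, whichever comes first. The run *fails* if one of its initial segments has
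$$\sum_y\big[q^{(1)}(y)-f(y)+d\big]<-b .$$
We call $f\in\mathcal Q$ *admissible* if:

1. $|\mathrm{Dev}(f)|\le m$;
2. $|f(y)-r(y)-\hat Pv_f(y)|\le\epsilon$ at every known pair $y$;
3. from every $s\in\mathrm{Dev}(f)$, the run of $f$ fails with probability at most $2\epsilon$ under $\hat P$.

> **Algorithm 1 (probe and vote).** Set $\pi\leftarrow\pi_{\hat q}$. In each episode:
>
> - With probability $1-\gamma$, follow $\pi$.
> - Otherwise, draw a uniform layer and follow $\pi$ to the state $s$ in that layer. Then *probe* $s$: choose an admissible $f$ that maximizes $v_f(s)$ (use $\hat q$ if there is none), record a vote at $s$ for $\pi_f(s)$, and follow $\pi_f$ to the end.
> - Update the known pairs. If a state has just received its $n_1$-th vote, permanently set $\pi$ there to the action with the most votes.

### 3.2 Upper bound

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, let $1<\kappa'<\kappa$ and $\delta\in(0,1)$, and put $\iota=\log(2KH|\mathcal Q|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
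$$\mathfrak R_K\le C\,H^5\iota^4\sqrt{K\,(H\iota/\delta)^{1/(\kappa'-1)}} .$$

The fit $\hat q$ is inaccurate at only $O(\iota)$ states. However, the learner does not know which they are, and they may form a combination lock.

The proof shows that the search for them is short. A hypothesis that casts a wrong vote overestimates a value by $\Delta$. On known pairs, its overestimate is nearly a bounded submartingale. With constant probability it therefore stays above $\Delta_0$ *along the whole path* to an unknown pair. Such a path passes the test only if its noise is unusually high, and few pairs lie at the ends of such paths. Each wrong vote thus makes progress on a short list of pairs.

### 3.3 Lower bounds

**Theorem 3.2.** *Let $A\ge2$, $\Delta\le1/2$ and $\lambda>0$.*

*(a) Fix $\kappa''>\max\{1,\kappa\}$. For all sufficiently small $\delta$ and all $K\ge\delta^{-1/(\kappa''-1)}$, there is a family of MDPs satisfying Assumptions 2.1 and 2.2, with $H=O(\log(1/\delta))$ and $\log|\mathcal Q|=O(\log(K/\delta))$, such that every algorithm has, on some member,*
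$$\mathbb P\Big(\mathfrak R_K\ge\tfrac{\Delta}{4}\sqrt{K\,\delta^{-1/(\kappa''-1)}}\Big)\ge\delta .$$

*(b) If $\kappa<1$, there are $c_0>0$ and, for each large $H$, a prior on such MDPs with $\log|\mathcal Q|=O(H)$ and the following property. Every algorithm has $\mathfrak R_K\ge\Delta K$ for all $K\le e^{c_0H}$, with probability tending to $1$ as $H\to\infty$.*

Above the threshold, a worst-case MDP therefore behaves like a bandit with about $\delta^{-1/(\kappa-1)}$ arms.

**Corollary 3.3.** *Let $\Delta\le1/2$. A regret guarantee of the form $C(H\iota/\delta)^cK^{1-\alpha}$ at confidence $1-\delta$, with constants $c,\alpha>0$, is achievable if and only if $\kappa>1$.*

*Proof.* Theorem 3.1 gives sufficiency. If $\kappa\le1$, apply Theorem 3.2(a) with $K=\lceil\delta^{-1/(\kappa''-1)}\rceil$ and $c(\kappa''-1)<\alpha$. For small $\delta$ this contradicts the guarantee at confidence $1-\delta/2$. ∎

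The expert of Tang et al. acts with probabilities proportional to $\exp(\beta(s)\tilde q(s,a))$, where $\beta\ge0$ is its deliberateness. Its demonstrations alone never give polynomial learning in our setting.

**Proposition 3.4.** *Fix any finite $\lambda$ and any $\beta$, and take the prior constructed for Theorem 3.2(b). A learner that sees $N$ expert episodes, but not $\tilde q$, plays an optimal trajectory within $K$ episodes with probability at most $(N+K)e^{-\Omega(H)}$.*

## 4 Informed posterior sampling reaches the threshold

Now let the MDP be drawn from a known prior, independently of $\xi$. The offline data $\mathcal D_0$ consist of $\tilde q$ and, optionally, any demonstrations. Let $\pi^\star$ be the deterministic optimal policy that a fixed planner returns for the true MDP. In each episode, iPSRL samples an MDP from the exact posterior and follows the planner's policy for it. We replace Assumptions 2.1 and 2.2 by the following.

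**Assumption 4.1.** Almost surely, at every state that $\pi^\star$ reaches with positive probability, each other action has gap at least $\Delta$.

Nothing is assumed at the remaining states. Let $\mathcal H$ be the conditional entropy of $\pi^\star$ given $\mathcal D_0$, and let $\mathfrak{BR}_K=\mathbb E\,\mathfrak R_K$.

**Theorem 4.2.** *Under Assumptions 2.3 and 4.1 with $\kappa>1$, iPSRL satisfies*
$$\mathfrak{BR}_K\le C\,H\,\mathcal H^{\alpha}K^{1-\alpha}\log^2(2+K/\mathcal H),\qquad \alpha=\frac{(\kappa-1)^2}{2(\kappa^2+1)} .$$

**Remark 4.3.** If $\pi^\star$ lies in a class $\Pi$, then $\mathcal H\le\log|\Pi|$, so no class of values or models is needed. The bound vanishes as the offline data determine $\pi^\star$. The prior in Theorem 3.2(b) satisfies Assumption 4.1, so no algorithm has such a guarantee for $\kappa<1$.

## 5 Conclusions

An expert with persistent independent errors removes the exponential cost of exploration exactly when $\lambda\Delta>\sqrt{2\log A}$. Above this threshold we determined the minimax exponents of the regret in the number of episodes and in the confidence level. Exact informed posterior sampling reaches the threshold without modification.

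**Limitations and future work.** Our results are episodic, and average-reward MDPs without resets remain open. Both algorithms use the expert's whole table and are not computationally efficient in general. We have not optimized the powers of $H$ and $\log|\mathcal Q|$. The matching bounds concern high-probability regret. We do not determine the optimal exponent of expected regret, and we do not claim that the exponent in Theorem 4.2 is optimal.

## A Proof of Theorem 3.1

Let $\delta_0=\delta/8$ and $\eta=\Delta_0/(\kappa'\sigma^2)$. Set
$$m=\Big\lceil\frac{128(1+\tau^{-2})}{\lambda^2\Delta^2}\log\frac{|\mathcal Q|}{\delta_0}\Big\rceil,\qquad \epsilon=\frac{\zeta}{12H},\qquad p=\frac{\zeta}{4m},$$
$$n=\Big(\frac{m}{\epsilon\delta_0}\Big)^{1/(\kappa'-1)},\qquad b=\frac{\log n}{\eta},\qquad n_0=\Big\lceil\frac{2H^2m^2}{\epsilon^2}\log\frac{4KH|\mathcal Q|}{\delta_0}\Big\rceil,$$
$$\Lambda=\log\frac{eKmA^H}{\delta_0},\qquad \ell=\frac{4mAH^2n\Lambda}{p},\qquad t=\Big\lceil\frac8p\Big(n_0\ell+\log\frac K{\delta_0}\Big)\Big\rceil,$$
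$$n_1=At,\qquad \gamma=\min\Big\{1,\sqrt{Hmn_1/K}\Big\}.$$
Substituting the definitions gives
$$\frac{2d}{\sigma^2}=(\kappa'-1)\eta,\qquad \log A-\eta(\Delta_0-d)+\frac{\eta^2\sigma^2}{2}=0.\tag{1}$$
Write $\xi'=q^{(1)}-q$ and $\mathcal E=\mathrm{Dev}(q)$. The set $\mathcal E$ is independent of $\xi'$. By Assumption 2.2, $\pi_{\hat q}$ chooses an optimal action at every state outside $\mathcal E$.

We use the following form of Chernoff's bound.

**Fact.** Suppose each trial in an adapted sequence succeeds with conditional probability at least $p'$. Then the probability of making at least $8(u+\log(1/\delta'))/p'$ trials with at most $u$ successes is at most $\delta'$.

### A.1 The true value function stays admissible

Call a known pair $y$ *accurate* if $\max_{s'}|\hat P(s'|y)-P(s'|y)|\le\epsilon/(Hm)$ and $|(\hat P-P)v_f(y)|\le\epsilon$ for all $f\in\mathcal Q$.

**Lemma A.1.** *With probability at least $1-2\delta_0$, we have $|\mathcal E|\le m$, and every pair that becomes known is accurate.*

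*Proof.* The noise in $q^{(2)}$ has variance $\sigma_2^2=(1+\tau^{-2})/\lambda^2$. A fixed $f$ fits $q^{(2)}$ at least as well as $q$ with probability at most $\exp(-\|f-q\|_2^2/(8\sigma_2^2))$. Hence $\|\hat q-q\|_2^2\le8\sigma_2^2\log(|\mathcal Q|/\delta_0)$ except with probability $\delta_0$. Each state of $\mathcal E$ contributes at least $\Delta^2/16$ to this squared norm, so $|\mathcal E|\le m$.

At most $KH$ pairs are ever played. Order them by their first play, and attach a fresh i.i.d. sequence of transitions to each at that time. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, each is inaccurate with probability at most
$$2e^{-n_0\epsilon^2/(2H^2m^2)}+2|\mathcal Q|e^{-2n_0\epsilon^2}\le\frac{\delta_0}{KH}.\qquad∎$$

Let $\phi(f,s)$ and $\hat\phi(f,s)$ be the probabilities that the run of $f$ from $s$ fails under $P$ and under $\hat P$. Suppose all known pairs are accurate and $|\mathrm{Dev}(f)|\le m$. Merge the states outside $\mathrm{Dev}(f)$ into one outcome. Each transition of the two runs then differs by at most $\epsilon/H$ in total variation, so
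$$|\phi(f,s)-\hat\phi(f,s)|\le\epsilon.\tag{2}$$

**Lemma A.2.** *On the event of Lemma A.1, except with further probability $\delta_0$, the function $q$ is admissible in every episode.*

*Proof.* Let $\phi_\infty(s)$ be the probability, over transitions, that some initial segment of the full $\pi_q$-trajectory from $s$ has $\sum(\xi'+d)<-b$. Then $\phi(q,s)\le\phi_\infty(s)$ whatever pairs are known.

Along a fixed trajectory, $\exp(-\frac{2d}{\sigma^2}\sum(\xi'+d))$ is a martingale of mean one. Ville's inequality and (1) give
$$\mathbb E\,\phi_\infty(s)\le e^{-2db/\sigma^2}=n^{-(\kappa'-1)}=\epsilon\delta_0/m.$$
Condition on $\mathcal E$, which is independent of $\xi'$. If $|\mathcal E|\le m$, Markov's inequality shows that $\phi_\infty\le\epsilon$ on all of $\mathcal E$ except with probability $\delta_0$. Condition 3 then follows from (2). Conditions 1 and 2 follow from Lemma A.1. ∎

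### A.2 The noise makes few pairs look promising

Let $\omega$ assign to each pair $y$ an independent successor $\omega(y)\sim P(\cdot|y)$. Given $\omega$, the MDP is deterministic, as in the trajectory trees of Kearns et al. (1999).

Put $g(y)=\xi'(y)-\Delta_0+d$. Call a path *plausible* if every contiguous block of it has $\sum g\ge-b$. Let $F_\omega(s)$ be the set of last pairs of plausible paths that start at $s$, and let $G(s)=\mathbb E_\omega|F_\omega(s)|$. After layer $H$, set $F_\omega=\emptyset$.

**Lemma A.3.** *For every $s$, we have $\mathbb E\exp(G(s)/(2H^2n))\le e$. The same holds with $PG(y)$ in place of $G(s)$.*

*Proof.* By Jensen's inequality it suffices to prove the bound for $|F_\omega(s)|$ with $\omega$ fixed.

Give a path $y_1,y_2,\dots$ the surplus $x_0=b$, $x_j=\min\{b,\,x_{j-1}+g(y_j)\}$. The path is plausible exactly when all $x_j\ge0$. For $y\in F_\omega(s)$, let $x(y)$ be the largest final surplus of a plausible path ending at $y$. Let $W_j$ be the sum of $e^{\eta(x(y)-b)}$ over the pairs of $F_\omega(s)$ at depth $j$, and let $W_0=1$. Each term lies in $[1/n,1]$, so $|F_\omega(s)|\le n\sum_{j=1}^HW_j$.

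Condition on the noise up to depth $j$. Each state reached at the next depth inherits the largest surplus among its incoming pairs, and each pair has only one successor. So $W_{j+1}$ is a sum of independent $[0,1]$-valued variables. By (1), its mean is at most $A\,\mathbb E[e^{\eta g}]\,W_j=W_j$. Therefore, for $u\ge0$,
$$\mathbb E\,e^{uW_{j+1}}\le\mathbb E\,e^{(e^u-1)W_j}.$$
We have $e^{1/i}-1\le1/(i-1)$ for $i\ge2$. Iterating from $u=1/(2H)$ gives $\mathbb E\,e^{W_j/(2H)}\le e$ for $j\le H$. Convexity over $j$ finishes the proof. ∎

Define
$$U_\omega(s)=F_\omega(s)\cup\bigcup_{y=(s',a):\,s'\in\mathcal E}\big(\{y\}\cup F_\omega(\omega(y))\big),\qquad \mathcal L(s)=\{y:\mathbb P_\omega(y\in U_\omega(s))\ge p\}.$$
The list $\mathcal L(s)$ is determined before learning starts.

**Lemma A.4.** *Except with probability $2\delta_0$, if $|\mathcal E|\le m$, then $|\mathcal L(s)|\le\ell$ at every state visited in the $K$ episodes.*

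*Proof.* By Lemma A.3, any fixed $G(s)$ or $PG(y)$ exceeds $2H^2n\Lambda$ with probability at most $\delta_0/(KmA^H)$. Since $\mathcal E$ is independent of $\xi'$, a union bound covers $PG(y)$ for the at most $mA$ pairs at states of $\mathcal E$.

The visited states do depend on $\xi'$. However, each episode can be generated from a fresh initial state and a fresh $\omega$, and these leave at most $A^H$ states reachable under any actions. A second union bound covers $G(s)$ at all those states in all $K$ episodes.

Finally, $\omega(y)$ is independent of the successors in later layers, so $\mathbb E_\omega|F_\omega(\omega(y))|=PG(y)$. Thus
$$p\,|\mathcal L(s)|\le\mathbb E_\omega|U_\omega(s)|\le mA+2(1+mA)H^2n\Lambda\le p\,\ell.\qquad∎$$

### A.3 A wrong vote makes progress

**Lemma A.5.** *Suppose $q$ is admissible and all known pairs are accurate. If a probe at $s$ votes for a suboptimal action, then it plays an unknown pair of $\mathcal L(s)$ with probability at least $p$.*

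*Proof.* Let $f$ be the chosen hypothesis, let $y_1,y_2,\dots$ be the pairs of the probe, and put $e_j=f(y_j)-q(y_j)$. Set $e_j=0$ after the last layer. We have $v_f(s)\ge v(s)$ and the first action is suboptimal, so $e_1\ge\Delta$.

If $y_j$ is known, then $f(y_j)\le r(y_j)+Pv_f(y_j)+2\epsilon$. Hence
$$\mathbb E[e_{j+1}\mid y_1,\dots,y_j]\ge Pv_f(y_j)-Pv(y_j)\ge e_j-2\epsilon .$$
Stop at the first $j$ for which $y_j$ is unknown or $e_j<\Delta_0$. Let $\mathcal B$ be the event that $e_j\ge\Delta_0$ at that time. Since $e_j\le1$, optional stopping gives $\Delta-2H\epsilon\le\Delta_0+\mathbb P(\mathcal B)$. So $\mathbb P(\mathcal B)\ge5\zeta/6$.

By condition 3, (2) and the Markov property, some run of $f$ started along the probe fails with probability at most $3H\epsilon=\zeta/4$. With probability at least $\zeta/2$, therefore, $\mathcal B$ holds and no run fails. We work on this event.

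Consider the part of the stopped path after its last state in $\mathcal E$. If it has no such state, take the whole stopped path. Every pair in this part has $f-q\ge\Delta_0>\Delta/2$ and $|\hat q-q|<\Delta/4$, so its state lies in $\mathrm{Dev}(f)$. All its pairs but the last are known. Each of its contiguous blocks is therefore an initial segment of a run, and
$$\sum g(y_j)\ \ge\ \sum\big[\xi'(y_j)-e_j+d\big]\ =\ \sum\big[q^{(1)}(y_j)-f(y_j)+d\big]\ \ge\ -b .$$
So this part is empty or plausible. If the probe is generated from $\omega$, the unknown pair at which it stops belongs to $U_\omega(s)$.

That pair has the form $(s',\pi_f(s'))$ with $s'\in\mathrm{Dev}(f)\cup\mathcal E$, which leaves at most $2m$ possibilities. One of them occurs in this way with probability at least $\zeta/(4m)=p$. It is unknown and belongs to $\mathcal L(s)$. ∎

### A.4 Summing the regret

Condition on the two tables. For each of the at most $K$ probed states $s$, count as trials the wrong votes at $s$ cast while the hypotheses of Lemma A.5 hold. A pair is played at most $n_0$ times while unknown, so there are at most $n_0|\mathcal L(s)|$ successes.

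By the Fact and Lemmas A.1, A.2 and A.4, except with total probability $6\delta_0$, every state receives fewer than $t$ wrong votes. The winner among $n_1=At$ votes has at least $t$ of them, so it is optimal. Hence $\pi$ can be suboptimal only at states of $\mathcal E$ with fewer than $n_1$ votes. Call these states *open*.

In each episode, draw the initial state and $\omega$ before the algorithm's coins. If the resulting $\pi$-trajectory meets an open state, the episode probes the first such state with probability $\gamma/H$. There are at most $mn_1$ probes of open states. By the Fact, the $\pi$-trajectory meets an open state in $O(Hmn_1/\gamma)$ episodes, except with probability $\delta_0$.

There are also at most $2\gamma K+3\log(1/\delta_0)$ probing episodes, except with probability $\delta_0$. All other episodes have zero regret, and no episode has regret above $H$. With probability at least $1-\delta$,
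$$\mathfrak R_K\le CH\sqrt{Hmn_1K}.$$
This bound is trivial if $\gamma=1$. Finally, $m=O(\iota)$, $n_0=O(H^4\iota^3)$ and $\ell=O(H^3\iota^3n)$. So $Hmn_1=O(H^8\iota^8n)$, where $n=O((H\iota/\delta)^{1/(\kappa'-1)})$. ∎

## B Proofs of Theorem 3.2 and Proposition 3.4

Let $u=\lambda\Delta$ and $c=\sqrt{2\log A}$, so that $\kappa=u^2/c^2$. We use the Gaussian case of a theorem of Biggins (1977).

> Put independent $\mathcal N(0,1)$ variables on the edges of the infinite $A$-ary tree. For $0<h<c$, the number $N_J$ of depth-$J$ paths from the root with sum at least $hJ$ satisfies $J^{-1}\log N_J\to(c^2-h^2)/2$ almost surely.

**Construction.** Each episode starts at the root of one of $D$ trees, chosen uniformly. The trees are $A$-ary and deterministic, with depth $J$ and no rewards. From a leaf, the agent moves to one of three final states. There action 1 pays $0$, $\Delta$ or $2\Delta$ respectively, and the other actions pay $0$. Thus $H=J+2$.

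In the null MDP, action 1 at any leaf leads to the $\Delta$-state and the other actions lead to the $0$-state. For each leaf $x$, the MDP $\mathcal M_x$ differs only in that action 2 at $x$ leads to the $2\Delta$-state. Let $\mathcal Q$ consist of the $1+DA^J$ optimal value functions. Assumption 2.2 holds in all these MDPs.

Say that the learner *tests* a leaf when it plays action 2 there. In the null MDP, each test costs $\Delta$. In $\mathcal M_x$, each episode in the tree of $x$ that does not test $x$ costs at least $\Delta$.

Let $q_0$ be the null value function and $w=\lambda(\tilde q-q_0)$. Write $\Sigma(x)$ for the sum of $w$ along the path to $x$. The likelihood ratio of the table under $\mathcal M_x$ against the null MDP is
$$Z(x)=\exp\big(u\Sigma(x)-Ju^2/2+2u\,w(x,2)-2u^2\big).$$
Call $x$ *promising* if $\Sigma(x)\ge hJ$ and $w(x,2)\ge0$. Put $a=(c^2-h^2)/2$. Under the null MDP, the leaf variables are independent of the path sums. So for each $\varepsilon>0$, a given tree has at least $e^{J(a-\varepsilon)}$ promising leaves with probability tending to $1$.

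**Proof of Theorem 3.2(a).** The infimum of $(u-h)^2/(c^2-h^2)$ over $h\in(0,c)$ is $\max\{\kappa-1,0\}$. For $\kappa>1$ it is attained at $h=c^2/u$. We can therefore choose $h\in(0,c)$ and $\varepsilon\in(0,a)$ with
$$\rho:=\frac{(u-h)^2/2+\varepsilon}{a-\varepsilon}<\kappa''-1 .$$
Let $n=\delta^{-1/(\kappa''-1)}$, and let $J$ be the least integer with $e^{J(a-\varepsilon)}\ge n$. Set $D=\lceil\sqrt{K/n}\rceil$ and $R=\Delta\sqrt{Kn}/4$. Since $K\ge n$, we have $K/D\ge\sqrt{Kn}/2\ge n/2$.

We may assume $\mathbb P_0(\mathfrak R_K\ge R)<\delta\le1/4$, since otherwise the null MDP proves the claim. On the event $\mathfrak R_K<R$, fewer than $R/\Delta\le Dn/4$ leaves are tested.

Call a tree *typical* if it has at least $n$ promising leaves and is drawn at least $K/(2D)$ times. For small $\delta$, each tree is typical with null probability at least $7/8$. By Markov's inequality, at least half the trees are typical with probability at least $3/4$. Hence, with null probability at least $1/2$, at least $Dn/4$ promising leaves of typical trees remain untested.

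Let $\mathcal B_x$ be the event that $x$ is untested and its tree is drawn at least $K/(2D)$ times. Given the table, the interaction is the same in $\mathcal M_x$ and in the null MDP until $x$ is tested. So $\mathbb P_x(\mathcal B_x)=\mathbb E_0[Z(x)\mathbf 1_{\mathcal B_x}]$, and
$$\frac1{DA^J}\sum_x\mathbb P_x(\mathcal B_x)\ \ge\ \frac{n}{8A^J}\,e^{J(uh-u^2/2)-2u^2}\ \ge\ C^{-1}n^{-\rho}.$$
The last step uses $A^J=e^{Jc^2/2}$ and $e^{(J-1)(a-\varepsilon)}<n$. For small $\delta$, the right side is at least $\delta$. On $\mathcal B_x$, the regret in $\mathcal M_x$ is at least $\Delta K/(2D)\ge R$. ∎

**Proof of Theorem 3.2(b).** Take $D=1$ and draw $x$ uniformly. These MDPs also satisfy Assumption 4.1. Until $x$ is found, the tested leaves form a list determined by the table and the learner's internal randomness. The posterior is proportional to $Z$. So the probability of finding $x$ within $K$ episodes is at most the probability that $Z(x)$ is among the $K$ largest likelihood ratios.

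The true leaf has $\log Z(x)=Ju^2/2+o(J)$ in probability. Since $\kappa<1$, we can take $h\in(u,c)$. The subtree below a wrong first action has the null distribution. With probability tending to $1$, it contains at least $e^{Ja/2}$ leaves with $\log Z\ge J(uh-u^2/2)-o(J)$. All of these outrank $x$. ∎

**Proof of Proposition 3.4.** At each internal node on the path to $x$, a given wrong action has a higher $\tilde q$-value than the right one with probability $\Phi(-u/\sqrt2)$, where $\Phi$ is the standard normal distribution function. In that case the expert chooses the right action with probability at most $1/2$. Let $p_0=1-\frac12\Phi(-u/\sqrt2)<1$ and $j=\lfloor J/2\rfloor$. The noise at different nodes is independent, so some demonstration follows the first $j$ edges with probability at most $Np_0^{\,j}$.

Outside this event, the demonstrations coincide with ones generated without using the last $J-j$ edges of the path. Given those, $K$ tests find $x$ with probability at most $KA^{-(J-j)}$. ∎

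## C Proof of Theorem 4.2

Fix an integer $L\ge2$ and let $\chi=\frac{(\kappa-1)^2}{4\kappa}\log A$. Define the *score* of a trajectory from layer $h$ as
$$\frac1L\sum_{i=0}^{L-1}\Big[\sum_{j=h}^{h+i-1}r(s_j,a_j)+\tilde q(s_{h+i},a_{h+i})\Big],$$
clipped to $[-L,L]$. Here $r=\tilde q=0$ after layer $H$. Let $Y(s,\pi)$ be the mean score from $s$ under $\pi$, given the MDP and the table.

**Lemma C.1.** *Fix the MDP and a state $s$ reached by $\pi^\star$. With probability at least $1-Ce^{-\chi L}$, every deterministic $\pi$ with $\pi(s)\ne\pi^\star(s)$ satisfies $Y(s,\pi^\star)-Y(s,\pi)\ge2/L$.*

*Proof.* Without noise and clipping, the mean score equals $v(s)$ under $\pi^\star$ and is at most $v(s)-\Delta$ under $\pi$.

Let $N_\pi$ be the sum of $\xi$ along the window, averaged over transitions. Given $\omega$, at most $A^L$ paths are possible. Bounding $N_\pi$ by the $\omega$-average of their maximum and applying Jensen's inequality gives, for $\eta>0$,
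$$\mathbb E\exp\big(\eta\max_\pi N_\pi\big)\le A^Le^{L\eta^2/(2\lambda^2)}.$$
Also, $N_{\pi^\star}$ is centered Gaussian with variance at most $L/\lambda^2$.

Put $x_\pm=\frac\Delta2(1\pm1/\kappa)$. Then $x_++x_-=\Delta$ and $\lambda^2x_+^2/2-\log A=\lambda^2x_-^2/2=\chi$. Except with probability $Ce^{-\chi L}$, we therefore have
$$\max_\pi N_\pi\le Lx_+-2\qquad\text{and}\qquad N_{\pi^\star}\ge-Lx_-+2 .$$
This leaves a margin of $4/L$ before clipping.

The noiseless score lies in $[0,2]$. Summing over the same paths, the largest effect of clipping on any mean score has expectation at most $A^L\,\mathbb E(|\mathcal N(0,\lambda^{-2})|+2-L)_+$. This decays faster than any exponential in $L$. By Markov's inequality the effect is at most $1/L$, except with probability $Ce^{-\chi L}$. ∎

Let $S(\pi,\pi')$ be the mean score under $\pi$, taken from the first state at which $\pi$ and $\pi'$ disagree. The score is zero if they never disagree. Let $D(\pi,\pi')$ be the probability that they disagree along the trajectory. The two policies reach their first disagreement with the same law. Since returns lie in $[0,1]$, the expected regret of $\pi$ in one episode is at most $D(\pi^\star,\pi)$.

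Let $\bar p$ be the probability, given the MDP and the table, that $\pi^\star$ visits a state where the conclusion of Lemma C.1 fails. Then $\mathbb E\bar p\le CHe^{-\chi L}$, and for every $\pi$,
$$S(\pi^\star,\pi)-S(\pi,\pi^\star)\ge\frac2LD(\pi^\star,\pi)-4L\bar p.\tag{3}$$

We bound the left side by information gain, following the method of Russo and Van Roy (2016).

**Lemma C.2.** *Condition on the data before episode $k$. Let $\pi_k$ be the sampled policy, and let $I_k$ be the mutual information between $\pi^\star$ and the pair consisting of $\pi_k$ and its trajectory. Then*
$$\mathbb E\big[S(\pi^\star,\pi_k)-S(\pi_k,\pi^\star)\big]\le10HL\sqrt{A^LI_k}.$$

*Proof.* Let $\mu$ be the posterior of $\pi^\star$, and let $\pi,\pi'\sim\mu$ be independent. Write $\bar S$ for the posterior mean of $S$, and $S_\pi$ for its mean given $\pi^\star=\pi$. By symmetry $\mathbb E\bar S(\pi,\pi')=\mathbb E\bar S(\pi',\pi)$. So the left side equals
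$$\mathbb E\big[S_\pi(\pi,\pi')-\bar S(\pi,\pi')\big]+\mathbb E\big[\bar S(\pi',\pi)-S_\pi(\pi',\pi)\big].\tag{4}$$
The second term concerns the trajectory of the policy actually played. By Pinsker's inequality it is at most $L\sqrt{2I_k}$.

For the first term, consider a path $x$ of pairs starting at layer 1. Let $\bar P(x)$ be the posterior mean of the product of its initial and transition probabilities. Let $P_\pi(x)$ be the same mean given $\pi^\star=\pi$. Write $\pi\sim x$ if $\pi$ chooses all the actions of $x$, and put $\mu(x)=\mu\{\pi:\pi\sim x\}$.

For $j\le H$, let $\mathcal X_j$ be the set of paths through layer $\min\{j+L-1,H\}$. Let $w_j(x)$ be the probability that $\pi'$ first disagrees with $x$ at layer $j$. Let $\mathcal X_{H+1}$ be the set of full paths, with $w_{H+1}(x)=\mu(x)$.

For fixed $\pi$, both $w_j\mathbf 1_{\{\pi\sim x\}}\bar P$ and $w_j\mathbf 1_{\{\pi\sim x\}}P_\pi$ are probability distributions on $(j,x)$. The score is a function of $(j,x)$ bounded by $L$. So the first term of (4) is at most
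$$2L\sum_{j,x}w_j(x)\sum_{\pi\sim x}\mu(\pi)\big(\bar P(x)-P_\pi(x)\big)_+ .$$
We have $(\bar P-P_\pi)_+\le2\sqrt{\bar P}\,|\sqrt{\bar P}-\sqrt{P_\pi}|$. Applying Cauchy–Schwarz over $\pi$ and then over $x$ bounds the display by
$$4L\sum_{j=1}^{H+1}\Big(\sum_{x\in\mathcal X_j}w_j^2\bar P\Big)^{1/2}\Big(\sum_\pi\mu(\pi)\sum_{x\in\mathcal X_j}\mu(x)\big(\sqrt{\bar P}-\sqrt{P_\pi}\big)^2\Big)^{1/2}.$$

The weight $w_j(x)$ is at most the $\mu$-mass of the first $j-1$ pairs of $x$. Each such prefix extends by at most $A^L$ action sequences. So the first bracket is at most $A^L$.

The functions $\mu(x)\bar P(x)$ and $\mu(x)P_\pi(x)$ are the laws of the observed path, unconditionally and given $\pi^\star=\pi$. Squared Hellinger distance is at most KL divergence, so the second bracket is at most $I_k$.

Adding the two terms of (4) gives $(4(H+1)+\sqrt2)L\sqrt{A^LI_k}\le10HL\sqrt{A^LI_k}$. ∎

The chain rule gives $\sum_k\mathbb EI_k\le\mathcal H$. Combining (3), Lemma C.2 and Cauchy–Schwarz,
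$$\mathfrak{BR}_K\le5HL^2\sqrt{A^LK\mathcal H}+CHL^2Ke^{-\chi L}.$$
This holds for every $L\ge2$, since $L$ appears only in the analysis.

If $\mathcal H=0$ the regret is zero, and if $\mathcal H>K$ the theorem is trivial. Otherwise take
$$L=2+\Big\lceil\frac{\log(K/\mathcal H)}{\log A+2\chi}\Big\rceil .$$
Both terms are then at most $CHL^2K(\mathcal H/K)^\alpha$, where
$$\alpha=\frac{\chi}{\log A+2\chi}=\frac{(\kappa-1)^2}{2(\kappa^2+1)}.\qquad∎$$
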